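\documentclass[journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\epsilon}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\ph}{ph}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{The Sparsity Threshold for Efficient Phase Retrieval from Short-Time Fourier Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study recovery of a length-$N$ signal, $k$-sparse in a large Gaussian dictionary, from the magnitude of its short-time Fourier transform (STFT) observed with relative error $\eps$. Let $b$ be the number of time-frequency shifts that move the window by at most $\eps$, modulo phase. For every window with a large enough time-bandwidth product, we show that the computational threshold is $k\approx N/\sqrt b$, up to logarithmic factors in $k$ and $\eps$. Below it, a polynomial-time algorithm recovers the signal stably. Above it, low-degree polynomials cannot even detect the signal. At a fixed noise level, the threshold is about $\sqrt N$ for the oversampled Fourier magnitude and for the classical windows. An explicit chirp of length $W$ raises it to $\sqrt{NW}$ using $O(N\log^3N)$ measurements. The square window beats every oversampled Fourier transform when the noise is polynomially small, and in a Gaussian basis it allows stable recovery at linear sparsity from $O(N)$ magnitudes.
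\end{abstract}

\section{Introduction}

Phase retrieval asks for a signal given only the magnitudes of linear measurements. In imaging and pulse characterization these are usually Fourier or short-time Fourier transform (STFT) coefficients \cite{survey}. Eldar, Sidorenko, Mixon, Barel and Cohen \cite{ESMBC} proposed combining the STFT with a sparsity prior. In their simulations, which used a Gaussian sparsity basis, local search handled many more nonzero coefficients with the STFT magnitude than with equally many samples of the Fourier magnitude. They asked which sparsity levels can be recovered, and how large the step between windows may be.

Much is now known about uniqueness. Almost every signal is determined once adjacent windows overlap \cite{JEH}, and fewer than $4N$ magnitudes suffice for generic signals and windows \cite{BCE}. Injectivity conditions in terms of the ambiguity function, including for sparse inputs, appear in \cite{BF}. Uniqueness does not explain the experiment, however. In a generic basis, the Fourier magnitude already determines generic real signals up to sparsity about $N/2$ \cite{ES}. This suggests that the advantage of the STFT is computational.

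Two extreme cases of the computational question are understood. Given the magnitudes of $N$ Gaussian measurements of a $k$-sparse vector, the known efficient methods need $N\gtrsim k^2$ \cite{LV,CLM}, and there is evidence that this is unavoidable \cite{AV,LBP}. If the Gaussian measurements are first passed through a frame that allows stable and efficient phase retrieval on all of $\CC^N$, then nearly linear sparsity can be handled in two stages \cite{IVW,BR}. The STFT lies between these cases. It reveals relative phases locally, but it can be ill conditioned globally \cite{GR,IMP}.

Here we determine how much this local information is worth. The answer is an effective sample size $M$. Up to logarithmic factors, efficient recovery reaches $k\approx\sqrt M$ if the dictionary has many more than $M$ atoms, and $k\approx N$ if it has many fewer. Our main result, Theorem~\ref{th:main}, shows that
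\[
M\approx \frac{N^2}{\#\{\text{shifts that preserve the window up to }\eps\}}
\]
for every window with a large enough time-bandwidth product. Table~\ref{tab} lists this and the related results. Hardness is proved for low-degree polynomials, a standard model of efficient computation \cite{KWB}. We are not aware of an earlier computational threshold for this problem, or of an earlier proof that separates the STFT from the oversampled Fourier transform in it.

\begin{table}[t]
\caption{Effective sample size $M\le N^2$, up to logarithmic factors. See the theorems for the parameter ranges.}
\label{tab}
\centering
\begin{tabular}{lll}
\hline
Measurements & Achievable & Barrier\\
\hline
Any spread window $g$ & $N^2/b_g(\eps^2)$ & $N^2/b_g(\eps^2)$\\
Cubic chirp, length $W$ & $NW/\eps$ & $NW/\eps$\\
Square window, step $L$ & $N\min\{W/L,\eps^{-2}\}$ & $N\eps^{-3}$\\
Square window, step $1$ & $N\eps^{-15/7}$ & $N\eps^{-3}$\\
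Oversampled DFT & $N$ & $N\eps^{-2}$\\
\hline
\end{tabular}
\end{table}

\section{Phase Retrieval from Noisy STFT Measurements}

Throughout, $N$ is large and $c,C$ are positive absolute constants that may change from line to line. A white Gaussian vector or matrix has iid circular complex normal entries of variance one. We freely use Gaussian concentration, the Gaussian Poincar\'e inequality, Bernstein's inequality and net arguments \cite{BLM,V}.

\subsection{The STFT}

Signals are indexed modulo $N$, and $\chi(t)=e^{2\pi\ii t}$. Fix a unit-norm window $g$ supported on $\{0,\ldots,W-1\}$, a step $L$ dividing $N$, and a DFT length $K\ge W$. We assume that $2W\le N$ or $K=N$. The STFT consists of the inner products with the $P=NK/L$ vectors
\[
a_{m,l}[mL+t]=g[t]\chi(lt/K),\qquad 0\le t<W,
\]
whose other entries are zero. The oversampled DFT instead uses $a_l[t]=N^{-1/2}\chi(lt/P)$ for $0\le t<N$, with any $P\ge N$. In both cases we list the vectors as $a_1,\ldots,a_P$ and require a tight frame:
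\begin{equation}\label{eq:tight}
\frac NP\sum_i a_ia_i^*=I.
\end{equation}
This holds for the DFT. For the STFT it holds when $L=1$, and also when $|g|$ is constant on $\{0,\ldots,W-1\}$ and $L$ divides $W$. We write $\|v\|_P^2=\frac1P\sum_i|v_i|^2$.

For $\lambda=(\tau,\nu)\in\ZZ_N^2$, let $\pi(\lambda)v[t]=\chi(\nu t/N)v[t-\tau]$. The matrices $\pi(\lambda)/\sqrt N$ form an orthonormal basis. Hence the squared ambiguity function $\alpha_g(\lambda)=|g^*\pi(\lambda)g|^2$ sums to $N$. Define
\[
b_g(\delta)=\#\{\lambda:\alpha_g(\lambda)\ge1-\delta\},\quad
\kappa_g=\frac1N\sum_\lambda\alpha_g(\lambda)^2.
\]
Thus $b_g$ is the size of the peak of the ambiguity function, and $1/\kappa_g$ is our measure of the time-bandwidth product. Our assumptions give $|a_{m,l}^*\pi(\lambda)a_{m,l}|^2=\alpha_g(\lambda)$ for all $m,l$.

\subsection{Sparse Phase Retrieval}

Let $x=Ds$, where $D\in\CC^{N\times n}$ is a known white Gaussian dictionary, $n\ge N$, and $s$ is a $k$-sparse unit vector with $k\le N$. The case $n=N$ is the complex version of the model simulated in \cite{ESMBC}. Put $\xi_i=a_i^*x$. We observe a vector $y\ge0$ with
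\begin{equation}\label{eq:noise}
\big\|y-|\xi|\big\|_P\le\eps.
\end{equation}
The noise channel is unknown and arbitrary, except that $y$ is conditionally independent of $D$ given $(x,s)$. The error $\dist(u,s)$ is the Euclidean distance up to a global phase.

We call $M$ \emph{achievable} at noise level $\eps$ if there is an algorithm with the following property. Whenever
\begin{equation}\label{eq:range}
\begin{gathered}
k\log(en/k)\le cN,\\
\min\{k^2\log n,\,n\}\le c\min\{M,\,N^2/\log n\},
\end{gathered}
\end{equation}
it computes iterates $u_0,u_1,\ldots$, each in polynomial time, such that
\begin{equation}\label{eq:conv}
\dist(u_t,s)\le(3/4)^t+C\big\|y-|\xi|\big\|_P\quad\text{for all }t.
\end{equation}
More precisely, for every $s$ and every channel, the probability that \eqref{eq:noise} holds and \eqref{eq:conv} fails is at most $CN^{-1/3}$.

For the converse, draw $s$ uniformly among the vectors with $k$ nonzero entries equal to $\pm k^{-1/2}$. Let $\mathbb P$ be the law of $(D,y)$, and $\mathbb Q$ the product of its two marginals. A \emph{statistic of degree $d$} is a real polynomial $f$ of degree at most $d$ in the real and imaginary parts of $D$, whose coefficients are arbitrary square-integrable functions of $y$. We call $M$ a \emph{barrier} at noise level $\eps$ if some channel satisfies \eqref{eq:noise} with probability at least $0.99$, while every statistic of degree $d$ obeys
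\begin{equation}\label{eq:ld}
\begin{gathered}
(\EE_{\mathbb P}f-\EE_{\mathbb Q}f)^2\le\theta\operatorname{Var}_{\mathbb Q}f\\
\text{whenever}\quad\theta:=CM\Big(\frac1n+\frac d{k^2}\Big)\le1.
\end{gathered}
\end{equation}
When $\min\{k^2/d,n\}\gg M$, such statistics cannot tell whether $y$ is related to $D$ at all. The usual interpretation is that statistics of polylogarithmic degree stand in for polynomial-time tests \cite{KWB}. Section~\ref{sec:alg} shows that a recovery method would give a test.

\subsection{A Limit on the Sparsity}

Our first theorem says that approximate symmetries of the measurement vectors create a barrier.

\begin{theorem}\label{th:barrier}
Let $0<\eps\le1$ and $\delta=c\eps^2/\log N$. Suppose that a nonempty set $\Omega\subseteq\ZZ_N^2$ satisfies $|a_i^*\pi(\lambda)a_i|^2\ge1-\delta$ for all $i$ and all $\lambda\in\Omega$. Then $M=N^2\log N/|\Omega|$ is a barrier at noise level $\eps$.
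\end{theorem}

\begin{proof}
We construct a random unitary matrix that scrambles $x$ but hardly changes its magnitudes. Let $b=|\Omega|$. Since $\sum_\lambda|a_i^*\pi(\lambda)a_i|^2=N$, we have $b\le2N$, and so $M\ge N$. With $(\gamma_\lambda)$ white Gaussian, put
\[
G=\frac1{\sqrt{2b}}\sum_{\lambda\in\Omega}\big(\gamma_\lambda\pi(\lambda)+\overline{\gamma_\lambda}\pi(\lambda)^*\big).
\]
Let $U$ be a product of $T=\lceil2\log N\rceil$ independent copies of $e^{\ii G}$. The channel is $y_i=|a_i^*Ux|$.

We first check \eqref{eq:noise}. As $G$ and $-G$ have the same law, $\Xi(X)=\EE e^{-\ii G}Xe^{\ii G}$ is a self-adjoint contraction for the Frobenius inner product. Let $\Pi=a_ia_i^*$. The inequality $1-t^T\le T(1-t)$ on $[-1,1]$ gives
\begin{align*}
1-\EE|a_i^*Ua_i|^2&=\langle\Pi,(I-\Xi^T)\Pi\rangle\le T\langle\Pi,(I-\Xi)\Pi\rangle\\
&=\tfrac T2\EE\|[e^{\ii G},\Pi]\|_F^2\le\tfrac T2\EE\|[G,\Pi]\|_F^2\\
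&=\tfrac Tb\sum_{\lambda\in\Omega}\big(1-|a_i^*\pi(\lambda)a_i|^2\big)\le T\delta.
\end{align*}
Given $U$, the variables $a_i^*Ux$ and $\xi_i$ have unit variance and correlation of modulus $|a_i^*Ua_i|$. Hence $\EE(y_i-|\xi_i|)^2\le2T\delta\le\eps^2/100$, and Markov's inequality applies.

Next, let $U'$ be an independent copy of $U$, and $V=U'^*U$. We have $\EE G^2=I$. Each of the three Wick pairings in $\EE G^4$ is an average of unitaries, so $\|\EE G^4\|\le3$. Therefore $\EE e^{\ii G}=\EE\cos G$ lies between $\frac12I$ and $\frac58I$, which gives $|\EE\tr V|\le N(5/8)^{2T}\le1$. The map $\gamma\mapsto e^{\ii G}$ is $\sqrt{2N/b}$-Lipschitz in Frobenius norm. Thus $\tr V$ is a $2N\sqrt{T/b}$-Lipschitz function of the underlying Gaussians, and for $t>0$,
\begin{equation}\label{eq:mgf}
\EE e^{2t|\tr V|}\le\exp(Ct\sqrt M+Ct^2M).
\end{equation}

We now use a Hermite expansion, as is customary for sparse spiked models \cite{KWB,DKWB}. The vector $z=Ux$ is white Gaussian, is independent of $(U,s)$, and determines $y$. Given $(z,U,s)$, the matrix $D$ is white Gaussian conditioned on $Ds=U^*z$. Identify $\CC^N$ with $\mathbb R^{2N}$, and let $\cK_j$ be the kernel of the orthogonal projection onto the Hermite polynomials of degree $j$. For fixed $y$, the conditional mean of $f(D,y)$ given $Ds$ is a polynomial of degree at most $d$ in $Ds$. It is therefore reproduced by $\sum_{j\le d}\cK_j$. Taking $D$ and $z$ independent under $\mathbb Q$, we get
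\[
\EE_{\mathbb P}f-\EE_{\mathbb Q}f=\EE_{\mathbb Q}[f\Lambda],\quad
\Lambda=\EE_{U,s}\sum_{j=1}^d\cK_j(Ds,U^*z).
\]
Since $\EE_{\mathbb Q}\Lambda=0$, it suffices to show $\EE_{\mathbb Q}\Lambda^2\le\theta$. Let $s'$ be an independent copy of $s$. The Gaussian vectors $Ds$ and $Ds'$ have correlation $s^*s'$, so
\begin{equation}\label{eq:second}
\EE_{\mathbb Q}\Lambda^2=\sum_{j=1}^d\EE(s^*s')^j\;\EE\cK_j(x,Vx),
\end{equation}
where $x=U^*z$ is white Gaussian and independent of $V$.

The quantity $\EE_x\cK_j(x,Vx)$ is the trace of $V$ on the $j$th symmetric power of $\mathbb R^{2N}$. It is thus the coefficient of $t^j$ in
\[
|\det(I-tV)|^{-2}=\exp\Big(\sum_{p\ge1}\frac{2t^p}p\re\tr V^p\Big).
\]
For $0<t\le\frac12$, this coefficient has modulus at most $t^{-j}\exp(2t|\tr V|+2Nt^2)$. The condition $\theta\le1$ implies $d\le k^2/M\le M$. We may therefore take $t=\frac12\sqrt{j/M}$ in \eqref{eq:mgf}, which yields
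\[
|\EE\cK_j(x,Vx)|\le(CM/j)^{j/2}.
\]

The odd moments of $s^*s'$ vanish. If the two supports share $Z$ indices, then averaging over the signs gives
\[
\EE(s^*s')^{2p}\le(2p)^pk^{-2p}\EE Z^p\le\Big(2p\Big(\frac1n+\frac p{k^2}\Big)\Big)^p.
\]
For the last step, expand $Z^p$ as a sum over $p$ indices in the support of $s$. Each index either repeats an earlier one, or is one of at most $k$ new indices and lies in the support of $s'$ with conditional probability at most $k/n$. The term $j=2p$ of \eqref{eq:second} is now at most $(\theta/2)^p$, and the sum is at most $\theta$.
\end{proof}

We record three consequences.

For the oversampled DFT, $|a_l^*\pi(\tau,0)a_l|\ge1-2|\tau|/N$, so we may take $|\Omega|\ge\delta N/4$. Whatever the oversampling,
\begin{equation}\label{eq:dft}
M=CN\eps^{-2}\log^2N\quad\text{is a barrier.}
\end{equation}

For any window of length $W$, we have $\|\pi(0,\nu)g-g\|\le2\pi|\nu|W/N$. Hence $b_g(\delta)\ge c\sqrt\delta N/W$, and for all $L$ and $K$,
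\begin{equation}\label{eq:short}
M=CNW\eps^{-1}\log^{3/2}N\quad\text{is a barrier.}
\end{equation}

The square, triangular, Hann and Hamming windows also satisfy $\|\pi(\tau,0)g-g\|^2\le C|\tau|/W$. For these, $b_g(\delta)\ge c\delta^{3/2}N$, and
\begin{equation}\label{eq:classical}
M=CN\eps^{-3}\log^{5/2}N\quad\text{is a barrier.}
\end{equation}

\section{Recovery Algorithms}\label{sec:alg}

The proof above shows that $x$ generally cannot be estimated from $y$ alone. We instead look for a small subspace that holds a fixed fraction of its energy. Call a matrix $H$ an \emph{enclosure of size $r$} if
\[
0\preceq H\preceq I,\quad\tr H\le r,\quad x^*Hx-\tr H\ge N/20.
\]
We first show how to use an enclosure, and then how to compute one.

\subsection{Recovery from an Enclosure}

Algorithm~\ref{alg} combines diagonal thresholding \cite{JL,CLM} with a thresholded amplitude iteration of the type used in \cite{SPARTA}. The matrix $B$ has rows $a_i^*D$, the map $\cP_k$ keeps the $k$ entries of largest modulus, and $\ph(z)=z/|z|$ acts entrywise with $\ph(0)=0$.

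\begin{algorithm}[t]
\caption{Sparse recovery from an enclosure\label{alg}}
\begin{algorithmic}
\STATE Input: $y$, $D$, $k$, and a matrix $H$ computed from $y$
\IF{$k^2\log n\le n$}
\STATE $Y\leftarrow D^*HD-(\tr H)I$
\STATE $J_0\leftarrow$ indices of the $k$ largest diagonal entries of $Y$
\STATE $u_0\leftarrow$ top unit eigenvector of $Y$ restricted to $J_0$
\ELSE
\STATE $\hat v\leftarrow$ top unit eigenvector of $H^{1/2}(DD^*-(n-1)I)H^{1/2}$
\STATE $u_0\leftarrow\cP_k(D^*H^{1/2}\hat v)$, normalized
\ENDIF
\FOR{$t=0,1,\ldots$}
\STATE $u_{t+1}\leftarrow\cP_k\big[u_t-\frac4{3P}B^*(Bu_t-y\odot\ph(Bu_t))\big]$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:recover}
Consider any unit vectors satisfying \eqref{eq:tight}, and let $H$ be a function of $y$. Assume $\eps\le c$ and \eqref{eq:range} with $M=N^2/r$. Outside an event of probability $C/N$, if \eqref{eq:noise} holds and $H$ is an enclosure of size $r$, then Algorithm~\ref{alg} satisfies \eqref{eq:conv}.
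\end{theorem}

\begin{proof}
Given $(x,y)$, we can write $D=xs^*+G(I-ss^*)$ with $G$ white Gaussian. For a fixed $u$ with $u_\perp=(I-ss^*)u$, this gives
\begin{equation}\label{eq:Du}
Du=(s^*u)x+\|u_\perp\|\zeta,\qquad\zeta\text{ white Gaussian}.
\end{equation}
Let $\gamma$ be a small constant, and take $c$ small in terms of $\gamma$. The unit $3k$-sparse vectors have a $\gamma$-net, built support by support, of size $\exp(C_\gamma k\log(en/k))$. By \eqref{eq:range}, estimates that fail with probability $Ce^{-c_\gamma N}$ hold on the whole net. In particular,
\begin{equation}\label{eq:rip}
\|Bu\|_P^2=\|Du\|^2/N\in[1-\gamma,1+\gamma]
\end{equation}
for all unit $3k$-sparse $u$, including $u=s$. We also use the following standard fact. If $s_0$ is $k$-sparse and $J$ contains the supports of $s_0$ and $\cP_kz$, then
\begin{equation}\label{eq:ht}
\|\cP_kz-s_0\|\le2\|(z-s_0)_J\|.
\end{equation}

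\emph{The iteration.} Let $\phi=\ph(\xi)$, and define the real quadratic forms
\[
Q(u)=\|\re(\bar\phi\odot Bu)\|_P^2,\quad Q_0(u)=(\re s^*u)^2+\tfrac12\|u_\perp\|^2.
\]
For unit $u$, \eqref{eq:tight} and \eqref{eq:Du} show that $\sqrt{Q(u)}$ is $N^{-1/2}$-Lipschitz in $\zeta$, and that $\EE_\zeta Q(u)$ is within $\gamma$ of $Q_0(u)$. Hence $|Q-Q_0|\le C\gamma$ on all unit $3k$-sparse vectors.

Choose $T$ with $e^{-T^2}=\gamma^2$. For unit $u$, the quantity $\|(|Bu|-T)_+\|_P$ is $N^{-1/2}$-Lipschitz in $Du$ and has second moment at most $\gamma^2$. By the net and \eqref{eq:rip}, it too is at most $C\gamma$ on all unit $3k$-sparse vectors. The same concentration gives $\|\min\{T,\rho T^2/|\xi|\}\|_P\le\gamma$ for a small enough constant $\rho=\rho(\gamma)<1$.

Suppose $\dist(u_t,s)\le\rho$. The iteration commutes with global phases, so we may assume $s^*u_t\ge0$. Put $h=u_t-s$ and $v=Bh$. By Taylor's theorem when $|v_i|\le|\xi_i|/2$, and the triangle inequality otherwise,
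\begin{gather*}
\xi_i+v_i-|\xi_i|\ph(\xi_i+v_i)=\phi_i\re(\bar\phi_iv_i)+R_i,\\
|R_i|\le C\min\{|v_i|,|v_i|^2/|\xi_i|\}.
\end{gather*}
Separate the indices according to whether $|v_i|>2T\|h\|$. The two estimates of the preceding paragraph then give $\|R\|_P\le C\gamma\|h\|$.

Let $z$ be the vector to which $\cP_k$ is applied, and let $J$ be the union of the supports of $s$, $u_t$ and $u_{t+1}$. Since $s^*h$ is real, the real-linear operator associated with $Q_0$ maps $h$ to $(s^*h)s+\frac12h_\perp$. Subtracting $\frac43$ of this vector from $h$ leaves a vector of norm $\|h\|/3$. Consequently,
\[
\|(z-s)_J\|\le(\tfrac13+C\gamma)\|h\|+C\big\|y-|\xi|\big\|_P.
\]
By \eqref{eq:ht}, a small absolute choice of $\gamma$ gives $\dist(u_{t+1},s)\le\frac34\dist(u_t,s)+C\|y-|\xi|\|_P$. This is again at most $\rho$ when $\eps\le c$. It remains to prove $\dist(u_0,s)\le\rho$. For this we keep $\rho$ fixed and decrease $\gamma$.

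\emph{The first initialization.} Let $\vartheta=x^*Hx-\tr H\ge N/20$, and assume without loss that $r\le N$. Substitute \eqref{eq:Du} into $u^*Yu$, and use $\|Hx\|^2\le2N$ and $\|H\|_F^2\le r$. Bernstein's inequality shows that a fixed unit $u$ satisfies
\begin{equation}\label{eq:bern}
\big|u^*Yu-\vartheta|s^*u|^2\big|\le C\big(|s^*u|\sqrt{Nt}+\sqrt{rt}+t\big)
\end{equation}
with probability at least $1-4e^{-t}$. Taking $t=c_\gamma N$ gives
\begin{equation}\label{eq:unif}
\big|u^*Yu-\vartheta|s^*u|^2\big|\le\gamma N\quad\text{for all unit $k$-sparse }u.
\end{equation}
Taking $t=2\log n$ and coordinate vectors in \eqref{eq:bern} gives, for all $j$,
\[
\big|Y_{jj}-\vartheta|s_j|^2\big|\le\tfrac12\vartheta|s_j|^2+\beta,\quad\beta=C\sqrt{(r+\log n)\log n}.
\]
If $J_0$ misses an index $j$ in the support of $s$, then it contains an index outside the support. Thus $Y_{jj}\le\beta$, and $|s_j|^2\le4\beta/\vartheta$. The energy of $s$ outside $J_0$ is therefore at most $4k\beta/\vartheta\le\gamma$, by \eqref{eq:range}. Now \eqref{eq:unif} implies $|s^*u_0|^2\ge1-C\gamma$.

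\emph{The second initialization.} Let $v=H^{1/2}x$, so that $\|v\|^2\ge N/20$. The matrix defining $\hat v$ equals
\[
vv^*+H^{1/2}\big(G'G'^*-(n-1)I\big)H^{1/2},
\]
where $G'$ is an $N\times(n-1)$ white Gaussian matrix. Since $0\preceq H\preceq I$ and $\tr H\le r$, the covariance bound of \cite{KL} shows that the second term has norm at most $C(\sqrt{n(r+t)}+r+t)$ with probability $1-2e^{-t}$. For $t=\log n$ this is at most $\gamma N$, by \eqref{eq:range} and $n\ge N$. After a phase rotation, $H^{1/2}\hat v$ is thus within $C\gamma$ of $p=Hx/\|v\|$. We have $\|p\|\le1$ and
\[
D^*p=\|v\|s+(I-ss^*)G^*p.
\]
By the net argument, the last term has norm at most $\gamma\sqrt N$ on every set of $2k$ coordinates. By \eqref{eq:rip}, the corresponding norms of $D^*(H^{1/2}\hat v-p)$ are at most $C\gamma\sqrt N$. Now \eqref{eq:ht} gives $\dist(u_0,s)\le C\gamma$.
\end{proof}

Every tight frame has an enclosure of size $N$, namely $H=\frac NP\sum_{y_i>1}a_ia_i^*$. Indeed, the inequality $t^2-1\ge2(t-1)$ gives
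\[
\frac{x^*Hx-\tr H}N\ge\frac2P\sum_i(|\xi_i|-1)_+-2\eps.
\]
The first term on the right has mean greater than $1/4$ and is $2N^{-1/2}$-Lipschitz in $x$. Hence $M=N$ is always achievable when $\eps\le c$.

With this $H$, the estimate \eqref{eq:unif} needs only $k\log(en/k)\le cN$, which has two consequences. First, exhaustive maximization of $u^*Yu$ over sparse unit vectors initializes the iteration throughout that range. The barriers are therefore not information-theoretic. Second, a recovery method yields a test. Under $\mathbb P$, a sparse unit estimate $u$ with $|s^*u|^2\ge1/2$ has $u^*Yu\ge N/50$. Under $\mathbb Q$, the same proof gives $|u^*Yu|\le\gamma N$ for all sparse unit $u$.

\subsection{Computing an Enclosure}

We work with the clipped intensities $\tilde I_i=\min\{y_i^2,4\log(1/\eps)\}$. Outside an event of probability $CN^{-1/3}$, \eqref{eq:noise} implies
\begin{equation}\label{eq:int}
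\big\|\tilde I-|\xi|^2\big\|_P^2\le C\eps^2\log(1/\eps).
\end{equation}
To see this, it suffices to bound $\|(|\xi|^2-4\log(1/\eps))_+\|_P^2$ by $3\eps^2$. This variable has mean $2\eps^4$, and its variance is at most $C/N$ by the Poincar\'e inequality and \eqref{eq:tight}. Use Markov's inequality if $\eps\le N^{-1/6}$, and Chebyshev's otherwise.

We will need differences of intensities as well as the intensities themselves. Consider therefore finitely many Hermitian matrices $A_i$ and a weighted average $\av$ over $i$, such that
\[
\|A_i\|_F=1,\quad N\av A_i^2=I,\quad|A_i|\preceq\sqrt2A_i^2.
\]
For real sequences, put $\langle w,w'\rangle=\av w_iw_i'$, with corresponding norm $\|w\|$, and let $S(w)=N\av w_iA_i$. The clean data are $w_i^\circ=x^*A_ix-\tr A_i$, and we are given an estimate $\tilde w$. Define
\begin{gather*}
\cT(X)=N\av A_iXA_i,\qquad\cQ=N\av A_i\otimes A_i,\\
q=\max\{\|\cQ\|,\|\tr_2\cQ^2\|\},
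\end{gather*}
where $\tr_2$ is the partial trace. The map $\cT$ is self-adjoint, completely positive and unital. Its eigenvalues satisfy $1=\mu_1\ge\mu_2\ge\cdots\ge-1$.

When $A_i=a_ia_i^*$, the matrix $S(w^\circ)+I$ is the usual spectral initialization matrix \cite{NJS}. We need all of its leading eigenvectors, but noise may create spurious ones. We therefore fit the data by a sequence whose spectral matrix has few large eigenvalues. This is a semidefinite program in $(w,H)$:
\begin{equation}\label{eq:sdp}
\begin{aligned}
\max\ &\langle w,\tilde w\rangle\\
\text{s.t. }&\|w\|^2\le1+\eta,\quad\tr S(w)\ge-\eta N,\\
&S(w)\preceq(1-19\eta)I+20\eta H,\\
&0\preceq H\preceq I,\quad\tr H\le r.
\end{aligned}
\end{equation}
The norm constraint is nearly active at $w^\circ$. This makes the noise enter quadratically, which is needed to match Theorem~\ref{th:barrier}.

\begin{theorem}\label{th:sdp}
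Let $Cq^{1/3}\log N\le\eta\le1/40$ and $r=\#\{j:\mu_j>1-20\eta\}$. With probability at least $1-CN^{-1/3}$ over $x$, the following holds for every $\tilde w$ with $\|\tilde w-w^\circ\|^2\le\eta$. If $(w,H)$ is feasible for \eqref{eq:sdp} and within $\eta$ of the optimum, then $H$ is an enclosure of size $r$.
\end{theorem}

\begin{proof}
We use the iterated noncommutative Khintchine inequality in the following form. Let $X_{ab}=X_{ba}^*$, for $a,b\le N$, be matrices of order at most $N^2$. Let $\sigma$ be the largest of $\|\sum X_{ab}X_{ab}^*\|^{1/2}$ and the norms of the block matrices $[X_{ab}]_{a,b}$ and $[X_{ba}]_{a,b}$. Then, with probability at least $1-1/N$,
\begin{equation}\label{eq:nck}
\Big\|\sum_{a,b}(x_a\bar x_b-\delta_{ab})X_{ab}\Big\|\le C\sigma\log N.
\end{equation}
The bound in expectation is \cite[Theorem~2.4]{BLNvH} together with Gaussian decoupling. Applying it to a direct sum of $N$ independent copies gives the stated probability.

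Let $E_j$ be orthonormal Hermitian eigenmatrices of $\cT$. Written entrywise, the spectral decomposition of $\cT$ says that
\[
N\av(A_i)_{ab}(A_i)_{a'b'}=\sum_j\mu_j(E_j)_{ab'}(E_j)_{a'b}.
\]
It follows that
\begin{equation}\label{eq:kraus}
S(w^\circ)=\sum_j\mu_jE_j(xx^*-I)E_j.
\end{equation}
It also follows that $\cQ$ equals $\sum_j\mu_jE_j\otimes E_j$ times the swap of the two tensor factors. Hence
\[
\Big\|\sum_j\mu_jE_j\otimes E_j\Big\|\le q,\quad\sum_j\mu_j^2E_j^2=\tr_2\cQ^2\preceq qI.
\]
Taking traces gives $1\le\sum_j\mu_j^2\le qN$. In particular, $\eta\ge N^{-1/3}$ and $r\le4qN\le N/20$.

Put $\beta=q^{1/3}$. Call $j$ large if $|\mu_j|>\beta$, and small otherwise. Then
\begin{equation}\label{eq:large}
\sum_{\text{large}}|\mu_j|E_j^2\preceq\beta^2I.
\end{equation}
Apply \eqref{eq:nck} to the small terms of \eqref{eq:kraus}. The three quantities defining $\sigma$ are
\[
\Big\|\sum_{\text{small}}\mu_j^2E_j^2\Big\|^{1/2},\quad\max_{\text{small}}|\mu_j|,\quad\Big\|\sum_{\text{small}}\mu_jE_j\otimes E_j\Big\|.
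\]
The first two are at most $\beta$. The third is at most $q+\beta^2$, by \eqref{eq:large} and the inequality $\pm2E\otimes E\preceq E^2\otimes I+I\otimes E^2$. Set $F_j=\sqrt{\mu_j}E_j$ for $\mu_j>\beta$. Dropping negative semidefinite terms and using \eqref{eq:large} once more, we obtain
\[
S(w^\circ)\preceq\sum_jF_jxx^*F_j+(C\beta\log N)I.
\]

The sum on the right has the same nonzero eigenvalues as the Gram matrix $[x^*F_jF_lx]_{j,l}$, whose mean is $\operatorname{diag}(\mu_j)$. Apply \eqref{eq:nck} to the centered Gram matrix. Here $\sum X_{ab}X_{ab}^*$ has entries $\tr(F_j(\sum_pF_p^2)F_l)$, so its norm is at most $\beta^2$. Up to reordering and transposition, the two block matrices are $[F_jF_l]_{j,l}$ and $[F_lF_j]_{j,l}$. The first has norm $\|\sum_jF_j^2\|\le\beta^2$. The second also has norm at most $\beta^2$, because
\[
\Big|\sum_{j,l}u_j^*F_lF_jv_l\Big|^2\le\sum_{j,l}\|F_lu_j\|^2\sum_{j,l}\|F_jv_l\|^2.
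\]
By Weyl's inequality, the $j$th largest eigenvalue of $S(w^\circ)$ is at most $\max\{\mu_j,0\}+\eta$.

Next, the variables $\|x\|^2/N$, $\tr S(w^\circ)/N$ and $\|w^\circ\|^2$ have means $1$, $0$ and $1$, and variances at most $C/N$. For the first two, this holds because, up to additive constants, they are quadratic forms in $x$ whose matrices have norm at most $2/N$. The third has gradient $4S(w^\circ)x/N$. Since $N\av|A_i|\preceq\sqrt2I$, the Cauchy--Schwarz inequality gives
\[
\EE\|S(w^\circ)x\|^2\le\sqrt2N\av\EE\big[(w_i^\circ)^2x^*|A_i|x\big]\le CN,
\]
and the Poincar\'e inequality applies. All three variables are thus within $\eta$ of their means with probability $1-CN^{-1/3}$. On these events $w^\circ$ is feasible for \eqref{eq:sdp}, with $H$ the projection onto the top $r$ eigenvectors of $S(w^\circ)$.

Now let $(w,H)$ be as in the statement. Put $h=w-w^\circ$ and $\Delta=-\langle h,w^\circ\rangle$. The norm constraint gives $\|h\|^2\le2\Delta+2\eta$. Near-optimality gives $\langle h,\tilde w\rangle\ge-\eta$, and therefore
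\[
\Delta\le\eta+\sqrt\eta\,\|h\|\le2\eta+\|h\|^2/4\le5\eta/2+\Delta/2.
\]
Thus $\Delta\le5\eta$, and
\[
x^*S(w)x=N\langle w,w^\circ\rangle+\tr S(w)\ge(1-7\eta)N.
\]
The matrix constraint and $\|x\|^2\le(1+\eta)N$ now imply $20\eta\,x^*Hx\ge11\eta N$. As $\tr H\le N/20$, the matrix $H$ is an enclosure.
\end{proof}

The feasible set of \eqref{eq:sdp} is bounded and strictly feasible, and only accuracy $\eta\ge N^{-1/3}$ is required. The program can therefore be solved in polynomial time.

Suppose that the weighted family $(A_i)$ is invariant under conjugation by every $\pi(\lambda)$. Then $N\av A_i^2=I$ by irreducibility, and $\pi(\lambda)$ is an eigenmatrix of $\cT$ with eigenvalue
\[
\mu(\lambda)=\av\tr\big(A_i\pi(\lambda)A_i\pi(\lambda)^*\big).
\]
Irreducibility also gives $\tr_2\cQ^2=\kappa I$, where $\kappa=\frac1N\sum_\lambda\mu(\lambda)^2$. Every eigenspace of $\cQ$ is invariant under $\pi(1,0)^{\otimes2}$ and $\pi(0,1)^{\otimes2}$. These commute up to the factor $\chi(2/N)$, so the eigenspace has dimension at least $N/2$. Since $\tr\cQ^2=N\kappa$, we conclude that
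\begin{equation}\label{eq:cov}
q\le\max\{\kappa,\sqrt{2\kappa}\}.
\end{equation}
We can now state the main result.

\begin{theorem}\label{th:main}
Let $g\in\CC^N$ be any unit-norm window, and take $L=1$ and $K=N$. If $\kappa_g^{1/12}\sqrt{\log N}\le\eps\le c$, then at noise level $\eps$,
\begin{itemize}
\item[(i)] $N^2/b_g\big(C\eps^2\log(1/\eps)\big)$ is achievable, and
\item[(ii)] $N^2\log N/b_g\big(c\eps^2/\log N\big)$ is a barrier.
\end{itemize}
Part (ii) holds for all $\eps\le1$ and all admissible $L$ and $K$.
\end{theorem}

\begin{proof}
Part (ii) is Theorem~\ref{th:barrier}. For (i), take $A_i=a_ia_i^*$ with equal weights, and $\tilde w_i=\tilde I_i-1$. This family is invariant and $\mu=\alpha_g$, so \eqref{eq:cov} gives $q^{1/3}\log N\le C\eps^2$. By \eqref{eq:int}, Theorem~\ref{th:sdp} applies with $\eta=C\eps^2\log(1/\eps)$ and $r\le b_g(20\eta)$. Now use Theorem~\ref{th:recover}.
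\end{proof}

\section{Examples}

We first show that the barrier \eqref{eq:short}, which holds for all windows of length $W$, is attained up to logarithmic factors by an explicit window with a nearly maximal step. The window is a segment of Alltop's cubic sequence \cite{Alltop}.

\begin{theorem}\label{th:chirp}
Let $g[t]=W^{-1/2}\chi(t^3/p)$ for $0\le t<W$, where $p\in(W,2W]$ is prime. Take $K=2W\le N$ and let $L$ divide $W$. If
\[
\eps\le c,\quad W\ge\eps^{-12}\log^8N,\quad L\le\eps^6W/\log^3N,
\]
then $M=\min\{N^2,\,NW/(\eps\sqrt{\log(1/\eps)})\}$ is achievable at noise level $\eps$.
\end{theorem}

\begin{proof}
We use the classical bound on incomplete Gauss sums. If $p\nmid a$ and $\beta$ is real, then $|\sum_t\chi(at^2/p+\beta t)|\le C\sqrt p\log p$ over any interval of length at most $p$.

Take $A_i=a_ia_i^*$ with equal weights, and $\tilde w_i=\tilde I_i-1$. Then $\cQ\succeq0$ and $\tr_2\cQ=I$, so $q=\|\cQ\|$. Summing over the frequencies gives $\cQ=L\sum_{m,\sigma}v_{m,\sigma}v_{m,\sigma}^*$, where
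\[
v_{m,\sigma}=\sum_{t+t'=\sigma}g[t]g[t']\,\mathbf e_{mL+t}\otimes\mathbf e_{mL+t'}
\]
and the $\mathbf e_t$ are the coordinate vectors. We have $\|v_{m,\sigma}\|^2\le1/W$. Each $v_{m,\sigma}$ overlaps at most one other such vector for each relative shift $h\in L\ZZ$ with $0<|h|<W$, and no others. Their inner product is $W^{-2}$ times a Gauss sum with $a=\pm6h$. By Gershgorin's theorem,
\[
q\le L/W+CW^{-1/2}\log W\le C\eps^6/\log^3N.
\]
Thus Theorem~\ref{th:sdp} applies with $\eta=C\eps^2\log(1/\eps)$.

Similarly, $\cT=L\sum_{m,\tau}\langle G_{m,\tau},\cdot\rangle G_{m,\tau}$, where $G_{m,\tau}$ retains only the $\tau$th diagonal of $a_{m,0}a_{m,0}^*$. Different diagonals are orthogonal, and for each $\tau$ the Gram matrix in $m$ is circulant. Apart from zeros, the eigenvalues of $\cT$ are therefore
\[
\sum_{j=0}^{L-1}\alpha_g(\tau,\nu+jN/L),\qquad|\tau|<W,\quad\nu\in\ZZ_{N/L}.
\]
For $\tau\ne0$, the Gauss sum bound with $a=\pm3\tau$ shows that these are at most $CL\log^2W/W\le1/2$. For $\tau=0$ they are the values of the Fej\'er kernel
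\[
\Big(\frac{L\sin(\pi\nu W/N)}{W\sin(\pi\nu L/N)}\Big)^2,\qquad|\nu|\le\frac N{2L},
\]
which exceeds $1-20\eta$ only if $|\nu|\le C\sqrt\eta N/W$. Hence $r\le1+C\sqrt\eta N/W$, and Theorem~\ref{th:recover} applies.
\end{proof}

Fix a small $\eps$, and let $n=N^2$. By \eqref{eq:dft}, \eqref{eq:classical} and the achievability of $M=N$, the threshold is $k\approx\sqrt N$ for the DFT and the classical windows, regardless of the number of samples. For the chirp it is $k\approx\sqrt{NW}$. When $L$ is comparable to its upper bound, this takes only $P=2NW/L=O(N\log^3N)$ measurements.

We turn to the square window used in \cite{ESMBC}. Its time-bandwidth product is bounded, so Theorem~\ref{th:main}(i) does not apply. Differences of intensities isolate its sharp edges, and these play the role of the chirp.

\begin{theorem}\label{th:square}
Let $g=W^{-1/2}1_{[0,W)}$, with $2W\le N$ and $L$ dividing $W$.
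\begin{itemize}
\item[(i)] For every $K\ge W$ and $\eps\le c$, the value $M=N\min\{W/L,\eps^{-2}\}$ is achievable.
\item[(ii)] If $L=1$, $K=N$, $\eps\le c/\log^4N$ and $\eps^{-2}\le W\le\eps^{1/7}N$, then $M=N\eps^{-15/7}/\log^{3/2}N$ is achievable.
\end{itemize}
\end{theorem}

\begin{proof}
Let $J\le W/4$ be a positive multiple of $L$. For $i=(m,l)$, put $i^+=(m+J/L,l)$ and
\[
A_i=\frac{a_{i^+}a_{i^+}^*-a_ia_i^*}\omega,\qquad\omega^2=\frac{2J(2W-J)}{W^2}\ge\frac{3J}W.
\]
The nonzero eigenvalues of $A_i$ are $\pm1/\sqrt2$. For $|\ell|<W$, its $\ell$th diagonal is $\chi(l\ell/K)/(W\omega)$ times the shift by $mL$ of
\[
h_\ell=1_{[W-|\ell|,\,W-|\ell|+J)}-1_{[0,J)}.
\]

For (i), let $J$ be the least multiple of $L$ exceeding $C\eps^2W$. If $J>W/900$, the enclosure of size $N$ suffices. Otherwise, set
\[
H_0=\frac NP\sum_i\sigma_iA_i,\qquad\sigma_i=\operatorname{sign}(y_{i^+}-y_i).
\]
We have $|A_{0,0}|=(v_+v_+^*+v_-v_-^*)/\sqrt2$, where $v_\pm$ are the unit vectors along $1_{[J,J+W)}\pm1_{[0,W)}$. Each is constant on blocks of length $L$ and is supported in an interval of length at most $2K$. With the normalization of \eqref{eq:tight}, its shifts and modulations therefore have frame operator at most $2I$. Hence $\frac NP\sum_i|A_i|\preceq3I$, and $\|H_0\|\le3$.

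Let $\hat\sigma_m(\ell)=\frac1K\sum_l\sigma_{m,l}\chi(l\ell/K)$. By Parseval's identity, $\sum_{|\ell|<W}|\hat\sigma_m(\ell)|^2\le2$. Also $\|h_\ell\|^2\le2J$, and each point meets at most $2J/L$ of the shifts of $h_\ell$. Therefore
\[
\|H_0\|_F^2\le\frac{L^2}{W^2\omega^2}\cdot\frac{2J}L\cdot2J\cdot\frac{2N}L\le\frac{3NJ}W.
\]

The variable $\frac1P\sum_i|x^*A_ix|$ has mean $1/\sqrt2$. Its gradient has norm at most $6\|x\|/N$, so its variance is at most $C/N$. If $\sigma_i$ differs from the sign of $x^*A_ix$, then $\big||\xi_{i^+}|-|\xi_i|\big|$ is at most the sum of the two absolute measurement errors. By Cauchy--Schwarz, such indices reduce $x^*H_0x/N$ by at most $8\eps\|\xi\|_P/\omega$. With probability $1-C/N$ we thus have $\|x\|^2\le1.1N$ and, by the choice of $J$, $x^*H_0x\ge0.6N$.

Let $H$ project onto the eigenvectors of $H_0$ with eigenvalue at least $0.3$. Since $H_0\preceq0.3I+3H$, we get $x^*Hx\ge0.09N$. The Frobenius bound gives $\tr H\le34NJ/W\le0.04N$. So $H$ is an enclosure of size $CN\max\{L/W,\eps^2\}$, which proves (i).

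For (ii), the family $(A_i)$ is invariant under all time-frequency shifts. Let $\Delta(\tau)=(J-|\tau|)_+$, extended periodically. The autocorrelation of $h_\ell$ is
\[
R_\ell(\tau)=2\Delta(\tau)-\Delta(\tau-W+|\ell|)-\Delta(\tau+W-|\ell|),
\]
and the eigenvalues of $\cT$ are
\begin{align*}
\mu_J(\tau,\nu)&=(W\omega)^{-2}\sum_{|\ell|<W}\chi(\nu\ell/N)R_\ell(\tau)\\
&=(1-|\tau|/J)_+\,\mathcal D(\nu)+O(J/W).
\end{align*}
Here $\mathcal D(\nu)$ is the mean of $\chi(\nu\ell/N)$ over $|\ell|<W$. Parseval's identity and $\|R_\ell\|^2\le16J^3$ give $\frac1N\sum\mu_J^2\le CJ/W$.

We mix two such families. Take
\[
J_1=\lceil\eps^{12/7}W\rceil,\quad J_2=\lceil C\eps^2\log(1/\eps)W\rceil\le J_1,
\]
with weights $1-100\eta$ and $100\eta$, where $\eta=C\eps^{2/7}\log N\le1/100$. The eigenvalues of the mixture are the corresponding averages of $\mu_{J_1}$ and $\mu_{J_2}$. By \eqref{eq:cov}, $q^{1/3}\le C(J_1/W)^{1/6}\le C\eps^{2/7}$. For $\tilde w_i=(\tilde I_{i^+}-\tilde I_i)/\omega$, the bound \eqref{eq:int} gives
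\[
\|\tilde w-w^\circ\|^2\le C\eps^2\log(1/\eps)\Big(\frac W{J_1}+\frac{\eta W}{J_2}\Big)\le\eta,
\]
once the constants in $\eta$ and $J_2$ are large enough. Theorem~\ref{th:sdp} therefore applies.

The terms $O(J/W)$ are smaller than $\eta$. An eigenvalue above $1-20\eta$ thus requires both $|\tau|<J_2$ and $\mathcal D(\nu)>1-21\eta$. The latter forces $|\nu|\le C\sqrt\eta N/W$. Hence
\[
r\le CJ_2(1+\sqrt\eta N/W)\le CN\eps^{15/7}\log^{3/2}N,
\]
and Theorem~\ref{th:recover} completes the proof.
\end{proof}

Part (i) covers the measurement design simulated in \cite{ESMBC}, where $n=N$ and $K=W$. Once $W/L$ exceeds an absolute constant, \eqref{eq:range} holds for all $k\le cN$. Linear sparsity is then recovered stably and in polynomial time from $NW/L=O(N)$ magnitudes, even if the window has constant length.

Part (ii) exceeds the Fourier barrier \eqref{eq:dft} by a power of $1/\eps$. For example, let $\eps=N^{-1/4}$, $W=\lceil\sqrt N\rceil$ and $n=N^2$. Up to logarithmic factors, the square window reaches $k=N^{43/56}$. The Fourier magnitude meets its barrier by $k=N^{3/4}$, however finely it is sampled.

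\section{Conclusion}

In a Gaussian dictionary, exhaustive search succeeds for every tight frame when $k\log(en/k)\le cN$. The choice of measurements decides how much of this range is available to efficient algorithms. For windows with a large time-bandwidth product, the deciding quantity is the size of the peak of the ambiguity function. A cubic chirp is optimal up to logarithmic factors among windows of its length.

These results have limits. The barriers are theorems about low-degree statistics, so they are evidence, not proof, of hardness for all polynomial-time algorithms. They also use signal-dependent noise, and independent noise may permit larger $k$. We have not determined the threshold below the noise floor in Theorem~\ref{th:main}. For long square windows, the exponent of $1/\eps$ in $M$ is only known to lie between $15/7$ and $3$. Structured dictionaries, such as wavelets, remain open.

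\end{document}
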